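\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\WS}{\mathcal{F}}
\newcommand{\som}{\mathcal{X}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\SAT}{\textsf{SAT}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\PSPACE}{\textsf{PSPACE}}

\title{QBF and positional games of degree two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oijid proved that \QBF\ is polynomial when every variable has degree at most two, and \PSPACE-complete for degree three. He deduced that Avoider-Enforcer and Client-Waiter games are \PSPACE-complete on hypergraphs of rank~6 and maximum degree 8 and 35 respectively. We sharpen these results. First, $3$-\QBF\ is \PSPACE-complete even when all variables but one have degree at most two. On the other hand, \QBF\ can be solved in time $2^k$ times a polynomial when only $k$ clauses contain a variable of larger degree. We then prove that both games are \PSPACE-complete on hypergraphs of rank~4 and maximum degree~3. For maximum degree~2, deciding whether Client wins is \NP-complete, and Avoider-Enforcer games in which Avoider plays last are solvable in polynomial time. Degree~3 is therefore optimal for Client-Waiter games unless $\NP=\PSPACE$, and for Avoider-Enforcer games with Avoider playing last unless $\textsf{P}=\PSPACE$.
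\end{abstract}

\section{Introduction}

Bounding the number of occurrences of the variables is a classical way of locating the point where satisfiability becomes hard. Tovey~\cite{tovey} showed that \SAT\ is polynomial with two occurrences per variable and \NP-complete with three. The tractable side of this result is robust: a formula with a few exceptional variables can be solved by branching on them, as in the work of Johannsen~\cite{johannsen} on backdoors.

The quantified problem $3$-\QBF\ is \PSPACE-complete~\cite{stockmeyer}. We view a formula $\psi=Q_1x_1\dots Q_nx_n\,\varphi$, with $\varphi$ in conjunctive normal form, as a game. The variables are assigned in order, the existential ones by Satisfier and the universal ones by Falsifier, and $\psi$ is true when Satisfier can make $\varphi$ true. The \emph{degree} of a variable is the number of clauses containing it. Oijid~\cite{oijid} proved that formulas of maximum degree two can be evaluated in quadratic time, and that the problem is \PSPACE-complete when all degrees and all clause sizes equal three.

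His main application concerns positional games, in which two players share out the vertices of a hypergraph $\hyp=(\som,\WS)$. The \emph{degree} of a vertex is the number of hyperedges containing it, and the \emph{rank} of $\hyp$ is the largest size of a hyperedge. Avoider-Enforcer games were shown to be \PSPACE-complete by Gledel and Oijid~\cite{gledeloijid}. Client-Waiter games were shown to be \NP-hard by Csernenszky, Martin and Pluh\'ar~\cite{cmp11}, and \PSPACE-complete by Gledel, Oijid, Tavenas and Thomass\'e~\cite{gott}. By applying these reductions to formulas of degree three, Oijid~\cite{oijid} obtained hardness for rank~6 and maximum degree~8 in the first convention, and for rank~6 and maximum degree~35 in the second. We know of no smaller published degree bounds. His results on Maker-Breaker and Maker-Maker games have since been improved by Galliot~\cite{galliot}, and we do not consider these two conventions.

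In Section~\ref{sec:qbf}, we extend the algorithm for degree two to formulas in which few clauses contain a variable of larger degree. We then show that, in contrast with \SAT, a single variable of unbounded degree makes the problem \PSPACE-complete. In Section~\ref{sec:games}, we prove that Avoider-Enforcer and Client-Waiter games are \PSPACE-complete for rank~4 and maximum degree~3. We also show that the degree cannot be lowered, under the usual complexity assumptions and with one restriction. For maximum degree~2 and any rank, deciding whether Client wins is \NP-complete, and Avoider-Enforcer games are polynomial provided that Avoider plays last. We leave open the case of maximum degree~2 with Enforcer playing last.

\section{Complexity of \QBF\ close to degree two}\label{sec:qbf}

\subsection{Few clauses with variables of large degree}

The algorithm of~\cite{oijid} eliminates the variables from the innermost to the outermost. We keep its rules, and store the effect of the variables of large degree in a truth table.

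\begin{theorem}\label{thm:fpt}
If only $k$ clauses of $\psi$ contain a variable of degree at least three, then the truth value of $\psi$ can be computed in time $2^k|\psi|^{O(1)}$.
\end{theorem}

\begin{proof}
We maintain a quantifier-free part of the form $f(D_1,\dots,D_k)\wedge G$. Here $f$ is a monotone Boolean function given by its table, the $D_j$ are clauses, and $G$ is a conjunction of clauses. Every variable of $G$ appears in at most two clauses in total, counting the $D_j$. Initially, the $D_j$ are the $k$ clauses of the statement and $f$ is their conjunction.

To \emph{remove} a clause known to be true, we delete it if it is in $G$. If it is $D_j$, we fix the $j$-th argument of $f$ to true and make $D_j$ empty. Before each step, we remove all tautological clauses. We then eliminate the innermost variable $x$ as follows.

\begin{enumerate}
\item Suppose that $x$ does not appear in $G$. For $b\in\{0,1\}$, let $f_b$ be obtained from $f$ by fixing to true the arguments $j$ such that $x=b$ satisfies $D_j$. Delete $x$ from all the $D_j$. Replace $f$ by $f_0\vee f_1$ if $x$ is existential, and by $f_0\wedge f_1$ otherwise.
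\item Suppose that $x$ appears in $G$ and has the same sign everywhere. The formula is monotone in $x$, so we substitute the value preferred by the player who chooses $x$.
\item Otherwise, $x$ appears in exactly two clauses $C\vee\ell$ and $E\vee\neg\ell$, where $\ell$ is a literal on $x$ and the first clause is in $G$. The formula reads $(C\vee\ell)\wedge F(E\vee\neg\ell)$, where $F$ is monotone and does not otherwise depend on $x$. By monotonicity,
\begin{align*}
\exists x\,\big[(C\vee\ell)\wedge F(E\vee\neg\ell)\big]&\equiv F(E\vee C),\\
\forall x\,\big[(C\vee\ell)\wedge F(E\vee\neg\ell)\big]&\equiv C\wedge F(E).
\end{align*}
We replace the formula by the corresponding right-hand side.
\end{enumerate}

Each step preserves the truth value, keeps $f$ monotone, increases no degree and brings no new variable into $G$. It takes time $2^k|\psi|^{O(1)}$. When no variable is left, the formula is a constant.
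\end{proof}

\subsection{One variable of large degree is enough for \PSPACE-completeness}

Eriksson et al.~\cite{eriksson} proved that \QBF\ is \PSPACE-hard on formulas that become 2-CNF, Horn or affine once two variables are assigned. As in their work, we use an innermost existential variable to express a disjunction of formulas. For the class of degree two, one such variable is sufficient.

\begin{theorem}\label{thm:one}
Determining the truth value of a quantified formula is \PSPACE-complete, even when every clause has size exactly three and every variable, except for the innermost one, has at most one positive and at most one negative occurrence. The innermost variable can be taken to be existential.
\end{theorem}

\begin{proof}
Let $\psi=Q_1x_1\dots Q_nx_n\,\varphi$ be a $3$-\QBF\ formula. For each occurrence $o$ of a literal in $\varphi$, let $\ell_o$ be this literal, and create a variable $y_o$. For each occurrence $o$ and each of the literals $\ell\neq\ell_o$ on $x_1,\dots,x_n$, create a variable $u_{\ell,o}$. Set
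\[
A_\ell=\ell\vee\bigvee_{o:\,\ell_o\neq\ell}u_{\ell,o},
\qquad
B_o=\neg y_o\vee\bigvee_{\ell\neq\ell_o}\neg u_{\ell,o}.
\]
With one more variable $z$, and writing $y$ and $u$ for the two families of variables, consider
\[
\psi'=Q_1x_1\dots Q_nx_n\,\exists y\,\forall u\,\exists z\quad
\bigwedge_{C\in\varphi}\Big(\bigvee_{o\in C}y_o\Big)\wedge\bigwedge_\ell(z\vee A_\ell)\wedge\bigwedge_o(\neg z\vee B_o).
\]
Every variable other than $z$ appears once with each sign.

Fix the values of the $x_i$ and of the $y_o$. Satisfier has no suitable value for $z$ exactly when some $A_\ell$ and some $B_o$ are both false. If $\ell\neq\ell_o$, this cannot happen, because of $u_{\ell,o}$. If $\ell=\ell_o$, the two clauses share no variable, so Falsifier can make both false if and only if $\ell_o$ is false and $y_o$ is true. The last two groups of clauses, quantified by $\forall u\,\exists z$, thus state that $y_o$ implies $\ell_o$ for every $o$. Values of the $y_o$ satisfying these implications and the first group exist if and only if $\varphi$ is true. Hence $\psi$ and $\psi'$ are equivalent.

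It remains to adjust the sizes. While there is a clause $C\vee D$ with $|C|=2$ and $|D|\geq2$, replace it by $C\vee w$ and $\neg w\vee D$, where $w$ is a new existential variable quantified just before $z$. Complete each short clause with new universal variables, quantified with $u$ and occurring once each. Neither operation changes the truth value.
\end{proof}

Replacing $z$ by a cycle of implications, as in~\cite{tovey,oijid}, gives back the hardness of maximum degree three, now with all the variables of degree three in the innermost existential block. Moreover, the degree of $z$ is linear in the number of variables and clauses of $\varphi$. By~\cite{ipz}, the factor $2^k$ in Theorem~\ref{thm:fpt} therefore cannot be replaced by $2^{o(k)}$ unless the Exponential Time Hypothesis fails.

\section{Complexity of positional games of degree two and three}\label{sec:games}

In both conventions below, one player (Avoider or Client) is the one who may fill a hyperedge. When this player claims $x$, we delete $x$ from the board and from all hyperedges, and write $\hyp^{+x}$ for the result. When the opponent claims $x$, the hyperedges containing $x$ are \emph{dead}. We delete them together with $x$, and write $\hyp^{-x}$. A position is thus again a hypergraph, in which hyperedges that have become equal are counted separately. A \emph{subhypergraph} is obtained by deleting hyperedges and isolated vertices. Both games last a linear number of moves, so they are in \PSPACE.

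\subsection{Avoider-Enforcer games}

Avoider and Enforcer alternately claim one vertex until none is left. Enforcer wins if Avoider has claimed all the vertices of a hyperedge, and Avoider wins otherwise. Unless stated otherwise, \emph{Avoider plays last}, so Enforcer is to move exactly when the number of unclaimed vertices is even. We use the following facts, proved by Galliot, Gledel and Parreau~\cite[Propositions 2.4, 2.8, 2.9 and Corollary 2.7]{ggp}.

\begin{lemma}[\cite{ggp}]\label{lem:ggp}
\begin{enumerate}
\item If Enforcer wins on a subhypergraph of $\hyp$, then he wins on $\hyp$. Isolated vertices do not affect the winner.
\item If there are disjoint pairs of vertices such that every hyperedge contains one of them, then Avoider wins.
\item If $\{y\}$ is a hyperedge, then Avoider wins on $\hyp$ with Enforcer playing last if and only if she wins on $\hyp^{-y}$ playing last.
\end{enumerate}
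\end{lemma}

We call the first item \emph{monotonicity}. Let $\hyp$ have maximum degree at most~2. For a set $R$ of hyperedges, let $\sigma(R)$ be the number of vertices lying in two members of $R$. We say that $\hyp$ is \emph{sparse} if $\sigma(R)\leq2|R|-3$ whenever $|R|\geq2$. This is Laman's condition~\cite{laman} for the \emph{dual graph}, which has a node for each hyperedge and an edge for each vertex of degree~2. The next lemma is used both in the algorithm and in the hardness proof.

\begin{lemma}\label{lem:count}
If $\hyp=(\som,\WS)$ is sparse and $|\som|\leq2|\WS|-1$, then Enforcer wins.
\end{lemma}

\begin{proof}
We use induction on $|\som|$, noting that all moves preserve sparsity. If $\som$ is empty, there is an empty hyperedge and Enforcer has won. If $|\som|$ is odd, any move of Avoider preserves the inequality.

Otherwise Enforcer is to move, $|\som|\leq2|\WS|-2$ and $|\WS|\geq2$. If some vertex has degree at most~1, he claims it. At most one hyperedge dies, so the inequality of the statement still holds. If all vertices have degree~2, then $|\som|=\sigma(\WS)\leq2|\WS|-3$, and so $|\som|\leq2|\WS|-4$ by parity. He claims any vertex. Two hyperedges die, and the inequality holds again.
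\end{proof}

\begin{theorem}\label{thm:ae2}
When Avoider plays last, the winner of an Avoider-Enforcer game on a hypergraph of maximum degree~2 can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $\iota(R)$ be the number of non-isolated vertices all of whose hyperedges are in $R$. We consider two reduction rules.
\begin{enumerate}
\item Delete an inclusion-minimal nonempty set $R$ of hyperedges such that $\iota(R)\geq2|R|$.
\item Delete an inclusion-minimal set $R$ of hyperedges such that $|R|\geq2$ and $\sigma(R)\geq2|R|-2$.
\end{enumerate}
Suppose that no rule applies. If no hyperedge is left, Avoider wins. Otherwise the hypergraph is sparse and has at most $2|\WS|-1$ non-isolated vertices, so Enforcer wins by Lemma~\ref{lem:count}.

We show that the rules preserve the winner. For each rule, we first find a set $I$ of even size, meeting no hyperedge outside $R$, such that Avoider wins on $(I,\{e\cap I:e\in R\})$.

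For the first rule, let $I$ consist of $2|R|$ of the vertices counted by $\iota(R)$. By minimality, a nonempty set $S\subseteq R$ misses at most $\iota(R\setminus S)\leq2|R\setminus S|$ vertices of $I$. It therefore covers at least $2|S|$ of them. Hall's theorem gives disjoint pairs in $I$, one in each member of $R$, and Lemma~\ref{lem:ggp} applies.

For the second rule, let $I$ consist of $2|R|-2$ of the vertices counted by $\sigma(R)$. Enforcer's first move in $I$ kills two hyperedges $e,f\in R$. By minimality, a nonempty set $S\subseteq R\setminus\{e,f\}$ misses at most $\sigma(R\setminus S)\leq2|R\setminus S|-3$ vertices of $I$. It covers more than $2|S|$ of them, all unclaimed, and we conclude in the same way.

If Enforcer wins after $R$ is deleted, he wins on $\hyp$ by monotonicity. If Avoider wins after $R$ is deleted, she wins on $(\som\setminus I,\WS\setminus R)$. She then plays separately on $I$ and on $\som\setminus I$. She starts in $\som\setminus I$ if she is the first player, and always answers in the part where Enforcer has just played. This is possible by parity, and she wins on $\hyp$.

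Finally, consider maximizing $\iota(R)-2|R|$ or $\sigma(R)-2|R|$, with some hyperedges imposed and some forbidden. This is a maximum closure problem: each counted vertex earns~1 and requires its hyperedges, which cost~2 each. It is solved by a minimum cut computation~\cite{picard}. By imposing one or two hyperedges in all possible ways, we can test whether a rule applies. We find a minimal $R$ by forbidding hyperedges one at a time for as long as the test succeeds.
\end{proof}

We now turn to degree~3. As in~\cite{gledeloijid}, Avoider answers a premature move of Enforcer with a pairing strategy. Here all such moves are detected by a single path of hyperedges, which keeps the degrees small.

\begin{theorem}\label{thm:ae3}
Computing the winner of an Avoider-Enforcer game is \PSPACE-complete, even on hypergraphs of rank~4 and maximum degree~3. This holds for each choice of the first player and of the last player.
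\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ggp}, we may assume that Avoider plays last: a new hyperedge of size one changes the last player, and an isolated vertex changes the first. Let $\psi$ be a formula as in Theorem~\ref{thm:one}.

\paragraph{Construction.}
We build a list of gadgets $G_1,G_2,\dots$, one for each variable in the order of the prefix, followed by one for each clause. The \emph{spine} has vertices $c_t,d_t$ for $1\leq t\leq N$, and hyperedges
\[
e_t=\{c_t,d_t,c_{t+1},\kappa_t\},
\]
where $c_{N+1}$ is omitted and $\kappa_t$ is defined next. The indices $t$ are divided into consecutive intervals, one for each gadget in order, and $c_t,d_t,e_t$ belong to the gadget of $t$. The gadget of an existential variable or of a clause also has a \emph{core}, some vertices of which are called \emph{keys}. It has as many indices as keys, and the corresponding $\kappa_t$ are these keys. In a universal gadget, $\kappa_t$ is omitted. The gadget of a variable provides sets of vertices called \emph{ports}, and each occurrence of the variable is given its own port of the same sign.

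\begin{itemize}
\item A universal gadget has two indices $s,s+1$. Its positive port is $\{d_s,c_{s+1}\}$ and its negative port is $\{c_s\}$.

\item Consider an existential variable with at most $D$ occurrences of each sign, where $D\geq1$. Its core is the cycle of hyperedges $h_j=\{a_{j-1},b_j,a_j\}$ for $0\leq j<4D$, with $a_{-1}=a_{4D-1}$. The keys are the $b_j$. The positive ports are $\{b_j,a_j\}$ for odd $j<2D$. The negative ports are $\{a_{j-1},b_j\}$ for odd $j>2D$.

\item The core of a clause has ten vertices and five hyperedges:
\[
\{q,u_1,u_2,u_3\},\qquad\{r_1,r_2,r_3\},\qquad\{u_l,p_l,r_l\}\quad(l=1,2,3).
\]
Its keys are $q$, the $p_l$ and the $r_l$. For each $l$, we add a \emph{link} hyperedge, made of $u_l$, $p_l$ and the port of the $l$-th literal of the clause.
\end{itemize}

Let $\hyp$ be the resulting hypergraph. Its rank is~4. The ports are pairwise disjoint, so every vertex is in at most one link. Outside the links, each vertex has degree at most~2, except for the $r_l$, which have degree~3 and are in no link. Hence the maximum degree is~3. Every gadget has an even number of vertices, so Enforcer starts.

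\paragraph{If $\psi$ is true, Avoider wins.}
A \emph{value} of a gadget is a truth value for a variable, and an index $l\in\{1,2,3\}$ for a clause. Once a gadget has a value, its \emph{duties} are the following sets: its spine and core hyperedges, the ports of the true literal in the case of a variable, and the two links of index different from $l$ in the case of a clause.

Each value determines a partition of the core into pairs:
\begin{itemize}
\item the pairs $\{b_j,a_j\}$ for the value true, and the pairs $\{a_{j-1},b_j\}$ for the value false;
\item the pairs $\{q,u_l\}$, $\{p_l,r_l\}$, $\{r_i,r_j\}$, $\{u_i,p_i\}$, $\{u_j,p_j\}$ for the value $l$, where $\{i,j,l\}=\{1,2,3\}$.
\end{itemize}
Each of these \emph{core pairs} contains a key. In a gadget with a core, each duty other than a spine hyperedge contains a core pair. On the spine, we call $\{c_t,d_t\}$ the \emph{straight pair} and $\{d_t,c_{t+1}\}$ the \emph{shifted pair} of index $t$.

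Avoider maintains the following invariant after each of her moves, starting with $k=0$. The gadgets after $G_k$ are untouched, and $G_1,\dots,G_k$ have values. The values of the variables follow a winning strategy of Satisfier, and the value of each clause designates a true literal. Moreover, there is a family $\Pi$ of disjoint pairs of unclaimed vertices of $G_1,\dots,G_k$ such that each duty of these gadgets contains a pair of $\Pi$ or a vertex of Enforcer.

Let Enforcer claim $w$. If $w$ is in one of $G_1,\dots,G_k$, Avoider removes from $\Pi$ the pair containing $w$, if there is one. Otherwise $w\in G_j$ with $j>k$, and she gives values to $G_{k+1},\dots,G_j$ in this order. A universal gadget receives the value false if $w$ is the vertex of its negative port, and true otherwise. The other values are chosen as the invariant requires. She then adds to $\Pi$ all the core pairs of these gadgets, together with some further pairs.

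To describe them, we choose an index $t$ of $G_j$. If $w$ is on the spine, $t$ is its index. If $w$ is in the core, we choose $t$ so that $\kappa_t$ is in the core pair of $w$. Avoider adds:
\begin{itemize}
\item the shifted pairs of all the indices of $G_{k+1},\dots,G_j$ smaller than $t$;
\item the straight pairs of all the indices of $G_j$ larger than $t$;
\item the pair $\{\kappa_t,d_t\}$, if $w$ is in the core and $w\neq\kappa_t$.
\end{itemize}
Lastly, she removes the pair containing $w$, if there is one, and sets $k=j$.

The remaining pairs are disjoint. Each new spine hyperedge contains a pair or $w$, and so does each new duty of a gadget with a core. For a new universal gadget with indices $s,s+1$ and value false, the negative port is $\{w\}$. If its value is true, then either $s<t$ and the positive port is the shifted pair of index $s$, or $w=d_s$. In both cases this port is a pair of $\Pi$ or contains $w$.

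In all cases, $G_1,\dots,G_k$ now have an odd number of unclaimed vertices. Avoider claims one that is in no pair of $\Pi$, and the invariant holds. At the end of the game, every gadget has a value and every duty contains a vertex of Enforcer. The only hyperedges that are not duties are the links designated by the values of the clauses. Each of them contains a port of a true literal, which is a duty. Thus Avoider wins.

\paragraph{Traps.}
For a set $P$ of unclaimed vertices, let $\hyp[P]$ consist of $P$ and of the hyperedges of the current position that are contained in $P$. We call $P$ a \emph{trap} if $|P|$ is even and Enforcer wins on $\hyp[P]^{+y}$ for every $y\in P$. By monotonicity, Avoider loses if she plays in a trap, and a disjoint union of traps is a trap. By Lemma~\ref{lem:count}, the vertex set of a sparse subhypergraph with twice as many vertices as hyperedges is a trap. This applies to untouched cores, whose dual graphs are cycles and $K_{2,3}$. We also use the following observation.

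\begin{quote}
$(\dagger)$ Let $P$ be a trap, $A\subseteq P$ and $w\notin P$. If Enforcer wins on $\hyp[P]$ with the added hyperedge $A$, then he wins on $\hyp[P]$ with the added vertex $w$ and the added hyperedge $A\cup\{w\}$.
\end{quote}
Indeed, Avoider moves first in the second game, and she must either play in the trap or claim $w$.

Let $K$ be a union of untouched cores, and let $P_t=K\cup\{c_i,d_i:i\geq t\}$. We claim that $P_t$ is a trap whenever it is unclaimed and contains all the keys $\kappa_i$ with $i\geq t$. We use downward induction, starting from $P_{N+1}=K$.

Let $A=e_t\setminus\{c_t,d_t\}$. Enforcer wins on $\hyp[P_{t+1}]$ with the added hyperedge $A$. To see this, note that he wins whenever there is a hyperedge of size at most one, which settles the case $|A|\leq1$. If $A=\{\kappa_t,c_{t+1}\}$, apply $(\dagger)$ to $P_{t+2}$, $\{\kappa_t\}$ and $c_{t+1}$, and then monotonicity.

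Now suppose that Avoider claims one of $c_t,d_t$, and let $w$ be the other. The hyperedge $e_t$ becomes $A\cup\{w\}$, so she loses by $(\dagger)$ applied to $P_{t+1}$. She also loses if she plays in $P_{t+1}$. The claim follows.

\paragraph{If $\psi$ is false, Enforcer wins.}
He exhausts the variable gadgets in order, and we may assume that Avoider never plays in a trap. He gives a value to each variable, and makes Avoider claim all the ports of the false literal.

In each gadget, he first goes through the indices $t$ in increasing order, claiming one of $c_t,d_t$. The other one is then the only unclaimed vertex outside a trap $P_{t+1}$, so Avoider claims it. In a universal gadget, he follows a winning strategy of Falsifier. For the value true he claims $d_s$ and $d_{s+1}$, and Avoider gets $c_s$. For the value false he claims $c_s$ and $d_{s+1}$, and Avoider gets $d_s$ and $c_{s+1}$.

In an existential gadget, he claims all the $d_t$ and then $b_0$. The later gadgets form a trap, so Avoider claims a vertex $y$ of some $h_\rho$ with $1\leq\rho<4D$. The rest of the core splits into the following pairs, listed in order:
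\begin{itemize}
\item $\{b_j,a_j\}$ for $j=4D-1,\dots,\rho+1$;
\item $\{a_{j-1},b_j\}$ for $j=1,\dots,\rho-1$;
\item $h_\rho\setminus\{y\}$.
\end{itemize}
The pairs that come after any given pair are the unclaimed vertices of a path of hyperedges containing $h_\rho$, with one hyperedge per pair. They therefore form a trap. So Enforcer can go through the list, claiming in each pair the vertex of his choice, and Avoider must claim the other.

If $\rho\leq2D$, each pair contains at most one vertex of the negative ports. He makes Avoider claim all these vertices, and records that Satisfier has chosen true. If $\rho>2D$, each pair contains at most one vertex of the positive ports. He makes her claim all of those, and records false.

Once all the variables have values, some clause is false, and Avoider owns its three ports. Its links have become $\{u_l,p_l\}$. Together with $\{q,u_1,u_2,u_3\}$, they form a sparse subhypergraph with four hyperedges and seven vertices. Enforcer wins by Lemma~\ref{lem:count} and monotonicity.
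\end{proof}

\subsection{Client-Waiter games}

In each round, Waiter offers two unclaimed vertices. Client takes one of them and Waiter gets the other. If a single vertex remains, it goes to Client. Client wins if he obtains all the vertices of a hyperedge, and Waiter wins otherwise. The following principles go back to Csernenszky, M\'andity and Pluh\'ar~\cite{cmp09}. We include their short proofs.

\begin{lemma}\label{lem:cw}
\begin{enumerate}
\item Client wins if there is a hyperedge of size at most one.
\item If Client wins on a subhypergraph of $\hyp$, then he wins on $\hyp$.
\item If $\{a,b\}$ is a hyperedge, then Client wins on $\hyp$ if and only if he wins on $(\hyp^{+a})^{-b}$ or on $(\hyp^{+b})^{-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item holds because Client can always obtain one prescribed vertex.

For the second, note that if Client wins on $\hyp$, then he wins on $\hyp^{+y}$ by playing as if $y$ were unclaimed. Extra hyperedges cannot harm him. If an isolated vertex is added, he follows his strategy until this vertex is offered with some $y$, and then takes $y$.

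For the third, if Client wins in neither position, Waiter offers $\{a,b\}$. If he wins on $(\hyp^{+a})^{-b}$, say, he follows that strategy and takes $a$ when $\{a,b\}$ is offered. If only one of $a,b$ is offered, he takes it and wins by the first item.
\end{proof}

To prove that Client wins, we may thus let him perform two operations at any time. He may \emph{discard} unclaimed vertices, by giving them to Waiter. He may also make an \emph{exchange}, by taking one vertex of a hyperedge of size two and giving the other to Waiter.

\begin{theorem}\label{thm:cw2}
Deciding whether Client wins on a hypergraph of maximum degree~2 is \NP-complete. It remains \NP-hard for rank~4.
\end{theorem}

\begin{proof}
Suppose that all hyperedges have size at least three, except possibly one of size two. Waiter offers two vertices of a smallest hyperedge, which dies. Client's vertex lies in at most one other hyperedge, and that hyperedge had size at least three. The same situation therefore holds after the round, and Waiter wins by induction.

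Consequently, a position won by Client has a hyperedge of size at most two. By Lemma~\ref{lem:cw}, Client wins if and only if some sequence of exchanges leads to a hyperedge of size at most one. The problem is thus in \NP.

For the hardness, take a $3$-\SAT\ formula $\varphi$ with at least two clauses, each with three literal occurrences. Two occurrences \emph{conflict} if they are in the same clause or are complementary literals. For each conflicting pair $o,o'$, create a \emph{conflict hyperedge} $\{c_{o,o'},c_{o',o}\}$. Write the formula
\[
F=\bigwedge_{C\in\varphi}\ \bigvee_{o\in C}\ \bigwedge_{o'\text{ conflicting with }o}c_{o,o'}
\]
as a binary tree. Each $c_{o,o'}$ is a leaf exactly once, the root is a conjunction, and no child of a disjunction is a leaf.

We only consider valuations with exactly one true vertex in each conflict hyperedge. In such a valuation, each disjunction has at most one true child. One of them satisfies $F$ if and only if we can choose an occurrence in each clause without conflicts, that is, if and only if $\varphi$ is satisfiable.

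Every internal node $g$ other than the root is also a vertex. If its children are $u$ and $v$, we add the hyperedge $\{u,v,g\}$ for a disjunction, and $\{u,v,g,g'\}$ for a conjunction, with $g'$ a new vertex. For the root we add $\{u,v,q\}$, with $q$ a new vertex. The rank is at most~4 and the maximum degree is~2.

If some valuation satisfies $F$, Client takes the true leaves by exchanges. He then takes the true internal nodes other than the root, from the bottom up. When he reaches $g$, its hyperedge has become $\{g,g'\}$, or $\{v,g\}$ with $v$ the false child, so he can take $g$ by an exchange. The hyperedge of the root becomes $\{q\}$, and he wins.

Otherwise, Waiter offers all the conflict hyperedges, and regards Client's leaves as true. The root is false. She kills the hyperedges of the internal nodes from the bottom up, leaving each false node unclaimed until its parent is treated. If the hyperedge of $g$ is still alive, she makes the following offer:
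\begin{itemize}
\item for a true conjunction, $\{g,g'\}$;
\item for a true disjunction, $g$ and its false child;
\item for a false disjunction, its two children;
\item for a false conjunction, a false child and $g'$ (or $q$, at the root).
\end{itemize}
In the last case the child is unclaimed, because the false leaves belong to Waiter and the hyperedge is alive. All the hyperedges die, so Waiter wins.
\end{proof}

For degree~3, we reduce from \textsc{Paired SAT}. An instance is a formula $\varphi$ in conjunctive normal form over pairs of variables $(x_1,y_1),\dots,(x_n,y_n)$. In each round, Satisfier picks an unused index $i$ and assigns $x_i$, and Falsifier then assigns $y_i$. Satisfier wins if $\varphi$ is true at the end. Deciding the winner is \PSPACE-complete~\cite{gott}.

As in~\cite{gott}, an offer of Waiter will encode a move of Satisfier. Our gadget for this, called a \emph{block}, has maximum degree~2. It has six vertices $o$, $h$ and $v^{ab}$ for $a,b\in\{0,1\}$, and four hyperedges
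\[
\{h,v^{a0},v^{a1}\}\quad(a=0,1),\qquad\{o,v^{0b},v^{1b}\}\quad(b=0,1).
\]
Given an offer inside an untouched block, we say that a set is \emph{obtainable} if Client can get all its vertices by answering the offer and then making exchanges inside the block.

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item If Client owns one vertex of a block and the other five are unclaimed, then he wins.
\item For every offer inside an untouched block, each single vertex of the block is obtainable. Moreover, there is an $a$ such that $\{o,v^{a0}\}$ and $\{o,v^{a1}\}$ are both obtainable.
\end{enumerate}
\end{lemma}

\begin{proof}
The dual graph of a block is $K_4$. Number the hyperedges from 1 to 4 in any way, and denote by $ij$ the common vertex of hyperedges $i$ and $j$. If Client owns $12$, he takes $13$ and $23$ by exchanges, and hyperedge~3 becomes $\{34\}$. This proves the first item.

For the second, call two vertices adjacent if they share a hyperedge. The vertices adjacent to $o$ are the four $v^{ab}$. Up to renumbering, the offer is $\{12,34\}$ or $\{12,13\}$.

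In the first case, Client can take $12$, one of $13,14$ and one of $23,24$. He can also take $34$, one of $13,23$ and one of $14,24$. Every adjacent pair is obtainable, and the statement follows.

In the second case, taking $12$ turns hyperedge~2 into $\{23,24\}$. Taking $24$ next turns hyperedge~4 into $\{14,34\}$. Hence $\{12,23\}$, $\{12,24,14\}$ and $\{12,24,34\}$ are obtainable. By symmetry, so are $\{13,23\}$, $\{13,34,14\}$ and $\{13,34,24\}$. These sets cover all the vertices, and all the adjacent pairs except
\[
\{12,13\},\qquad\{23,24\},\qquad\{23,34\}.
\]
If $o\neq23$, at most one exceptional pair contains $o$, so one of the two values of $a$ is suitable. If $o=23$, then $h=14$, and $\{12,13\}=\{v^{a0},v^{a1}\}$ for some $a$. This $a$ is suitable.
\end{proof}

\begin{theorem}\label{thm:cw3}
Computing the winner of a Client-Waiter game is \PSPACE-complete, even on hypergraphs of rank~4 and maximum degree~3.
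\end{theorem}

\begin{proof}
Let $\varphi$ be an instance of \textsc{Paired SAT} with $n$ pairs.

\paragraph{Construction.}
Take $n$ blocks, and index their vertices by $i$. We build two monotone circuits whose inputs are vertices of the blocks. The first has output $\omega$ and computes $o_1\wedge\dots\wedge o_n$. The second has output $\phi$. It is obtained from the disjunctive form of $\neg\varphi$ by replacing the literal ``$x_i=a$'' with $v_i^{a0}\vee v_i^{a1}$, and the literal ``$y_i=b$'' with $v_i^{0b}\vee v_i^{1b}$. We use binary \textsc{and} and \textsc{or} gates, and \textsc{copy} gates with one input and two outputs. In this way each \emph{wire}, that is, each input or gate output, feeds at most one gate.

The gates are made of \emph{cells}. A cell $g$ consists of two new vertices $g,g'$ and has one or two \emph{terms}. A term is a set of \emph{signals}, where a signal is an input or the vertex $f$ of an earlier cell $f$. For each term $T$ of $g$, we add the hyperedge $T\cup\{g,g'\}$. Given truth values for the inputs, a set of signals is true if all its members are true, and a cell is true if one of its terms is true.

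To \emph{double} a wire $u$, we create a cell $u_0$ with term $\{u\}$, and two cells $u_1,u_2$, each with term $\{u_0\}$. The gates are then as follows.
\begin{itemize}
\item For \textsc{and}$(u,w)$, the output is a cell with term $\{u,w\}$.
\item For \textsc{or}$(u,w)$, we double $u$ and $w$. The output is a cell with terms $\{u_1,u_2\}$ and $\{w_1,w_2\}$.
\item For \textsc{copy}$(u)$, we double $u$. The outputs are two cells, each with term $\{u_1,u_2\}$.
\end{itemize}
We list the cells in a topological order, and finally add the hyperedge $\{\omega,\phi,q\}$, with $q$ a new vertex.

The rank is~4. A wire lies in at most two hyperedges of its own block or cell, and in at most one other. Each of $u_0,u_1,u_2$ lies in one hyperedge of its own cell and in at most two others. All the other vertices have degree at most~2. So the maximum degree is~3.

\paragraph{If Satisfier wins, Waiter wins.}
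When a winning strategy of Satisfier sets $x_i=a$, Waiter offers $\{v_i^{a0},v_i^{a1}\}$. If Client takes $v_i^{ab}$, she records $y_i=b$ and offers $\{o_i,v_i^{1-a,b}\}$. If Client takes $o_i$, the four hyperedges of the block are dead. Otherwise she owns $o_i$, and she kills the last one by offering $\{h_i,v_i^{1-a,1-b}\}$.

After treating all the blocks, she regards the inputs owned by Client as true. If some $o_i$ is false, then $\omega$ is false. Otherwise Client owns exactly one $v_i^{ab}$ in each block, these vertices encode a valuation satisfying $\varphi$, and $\phi$ is false.

She now kills the hyperedges of the cells in order. She ensures that each false wire is hers or unclaimed until the gate that it feeds is treated.
\begin{itemize}
\item For a true cell $g$, she offers $\{g,g'\}$.
\item Let $g$ be a false cell that is an \textsc{and} gate or the first cell of a doubling. Its term contains a false wire $u$. If she owns $u$, the hyperedge is dead. Otherwise she offers $\{u,g'\}$. In both cases $g$ remains unclaimed.
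\item For the cells $u_1,u_2$ doubling a false wire, she offers $\{u_1,u_2\}$. If Client takes $u_j$, she then offers $\{u_0,u_j'\}$. This kills the hyperedges of both cells, and all the hyperedges with term $\{u_1,u_2\}$.
\item For a false output of an \textsc{or} or \textsc{copy} gate, the previous item has already killed its hyperedges, and she does nothing.
\end{itemize}
Finally, one of $\omega,\phi$ is false. If it is not hers, she offers it with $q$. All the hyperedges are then dead.

\paragraph{If Falsifier wins, Client wins.}
A \emph{label} of block $i$ is a set $\{v_i^{ab}\}$ or $\{o_i,v_i^{ab}\}$. A \emph{labelling} gives labels to some of the blocks. It is \emph{complete} if it labels them all, and an input is then true when it belongs to a label. Given a labelling $\lambda$, a cell or a term is \emph{useful} if it is true under some complete labelling extending $\lambda$.

For a set $T$ of signals, the \emph{label game for $T$ from $\lambda$} is played as follows. In each round, Waiter chooses an offer inside an unlabelled block, and Client gives this block an obtainable label. Client wins if $T$ is true at the end. Lemma~\ref{lem:block} has two consequences.
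\begin{itemize}
\item[(A)] Client wins the label game for $\{\omega,\phi\}$ from the empty labelling. He reads the value $a$ given by the lemma as the move $x_i=a$. If a winning strategy of Falsifier answers $y_i=b$, he chooses the label $\{o_i,v_i^{ab}\}$.
\item[(B)] Client wins the label game from $\lambda$ for every useful term of a cell. Indeed, a term of the circuit of $\phi$ depends only on the $v_i^{ab}$, and he can obtain a prescribed one in each remaining block. A term of the circuit of $\omega$ is a monotone function of the $o_i$, and he can obtain all the remaining ones.
\end{itemize}

We call a position \emph{good} if there are a labelling $\lambda$, an initial segment $K$ of the list of cells, a set $T$ of inputs and cells of $K$, and a vertex $q^*$ outside the blocks and the cells of $K$, such that the following hold.
\begin{enumerate}
\item The unclaimed vertices are $q^*$, the vertices of the unlabelled blocks, and the pairs $\{g,g'\}$ of some useful cells of $K$. Client owns the labels of $\lambda$, and the vertex $g$ of every other useful cell of $K$.
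\item Client wins the label game for $T$ from $\lambda$.
\item Some hyperedge of the original hypergraph consists of $T$, $q^*$ and possibly vertices owned by Client.
\end{enumerate}
By (A), the initial position becomes good once Client discards the cells that are not useful. We prove that Client wins every good position, by induction on the number of unclaimed vertices.

If only $q^*$ is unclaimed, then $\lambda$ is complete and $T$ is true. The members of $T$ belong to labels or are useful cells, so Client owns them. He receives $q^*$ and wins. Otherwise, we distinguish four kinds of offers.
\begin{itemize}
\item Both vertices are in the same block. Client obtains the label prescribed by his strategy in the label game. He discards the rest of the block, and the unclaimed cells that are no longer useful. The new position is good.
\item Some block contains exactly one of the two vertices. Client takes that vertex and wins by Lemma~\ref{lem:block}.
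\item The offer is the pair $\{g,g'\}$ of a cell. Client takes $g$, and the new position is good.
\item One vertex is in a cell $g$, and the other is $q^*$ or is in a later cell. Client takes the first, and discards what remains of the later cells of $K$ and of $q^*$. As $g$ is useful, it has a useful term. We take this term as the new $T$, the cells before $g$ as the new $K$, and the unclaimed vertex of $\{g,g'\}$ as the new $q^*$. By (B), the new position is good.
\end{itemize}
In each case Client wins, which completes the reduction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{cmp09} A.~Csernenszky, C.~I. M\'andity and A.~Pluh\'ar. On Chooser-Picker positional games. \emph{Discrete Mathematics} 309, 2009.

\bibitem{cmp11} A.~Csernenszky, R.~R. Martin and A.~Pluh\'ar. On the complexity of Chooser-Picker positional games. arXiv:1605.05430.

\bibitem{eriksson} L.~Eriksson, V.~Lagerkvist, S.~Ordyniak, G.~Osipov, F.~Panolan and M.~Rychlicki. Backdoors for quantified Boolean formulas. arXiv:2604.15927, 2026.

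\bibitem{galliot} F.~Galliot. 4-uniform Maker-Breaker and Maker-Maker games are PSPACE-complete. arXiv:2509.13819, 2025.

\bibitem{ggp} F.~Galliot, V.~Gledel and A.~Parreau. The Avoider-Enforcer game on hypergraphs of rank 3. arXiv:2503.21672, 2025.

\bibitem{gledeloijid} V.~Gledel and N.~Oijid. Avoidance games are PSPACE-complete. In \emph{STACS}, 2023.

\bibitem{gott} V.~Gledel, N.~Oijid, S.~Tavenas and S.~Thomass\'e. On the complexity of Client-Waiter and Waiter-Client games. arXiv preprint, 2024.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem{johannsen} J.~Johannsen. Backdoors into two occurrences. \emph{Journal on Satisfiability, Boolean Modeling and Computation}, 2020.

\bibitem{laman} G.~Laman. On graphs and rigidity of plane skeletal structures. \emph{Journal of Engineering Mathematics} 4, 1970.

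\bibitem{oijid} N.~Oijid. Bounded degree QBF and positional games. arXiv preprint, November 2024.

\bibitem{picard} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Science} 22, 1976.

\bibitem{stockmeyer} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{STOC}, 1973.

\bibitem{tovey} C.~A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8, 1984.

\end{thebibliography}

\end{document}
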